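\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{nosep,label=(\roman*)}
\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rs}{r_{\mathrm{sm}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\re}{Re}

\title{The Exact Rate of Nesterov's Acceleration on Composite Problems for All Momentum Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

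\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the worst case linear rate of the proximal gradient method with constant Nesterov momentum $\beta\in[0,1]$ on strongly convex composite problems, at every condition number.
Li and Wang recently bounded this rate by an explicit factor $\overline M_\sigma(\beta)$, where $\sigma=\mu/L$.
We characterize the exact rate by a necessary and sufficient frequency inequality.
It equals $\overline M_\sigma(\beta)^2$ up to an explicit and sharp momentum threshold, it equals $(1-\sigma)\beta$ near $\beta=1$, and it never exceeds $\min\{\overline M_\sigma(\beta)^{4/3},1-\sigma\}$.
Unless a quadratic attains it, the rate is strictly slower than on smooth problems. This applies to the classical momentum parameter.
For moderate momentum we also find the exact worst case objective gap at every iteration.
\end{abstract}

\section{Introduction}
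Consider minimizing $F=f+g$ over $\RR^n$, where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is proper, closed and convex.
Let $T(x):=\prox_{g/L}(x-\nabla f(x)/L)$.
Given $\hat x\in\RR^n$ and $\beta\in[0,1]$, the constant momentum algorithm sets $x_{-1}^+=x_0^+=T(\hat x)$ and, for $k\ge0$,
\begin{equation}\label{eq:alg}
x_{k+1}=x_k^++\beta(x_k^+-x_{k-1}^+),\qquad x_{k+1}^+=T(x_{k+1}).
\end{equation}
With $\sigma:=\mu/L$, the classical choice is $\beta^\star:=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}$ \cite{beck,nesterov}.

Li and Wang \cite[Theorem 4.15]{liwang} proved that for every $\beta\in(0,1)$ the minimizer $\bar x$ satisfies
\begin{equation}\label{eq:lw}
F(x_k^+)-F(\bar x)\le \overline M_\sigma(\beta)^k\,\tfrac L2\|\hat x-\bar x\|^2,
\end{equation}
where
\[
\overline M_\sigma(\beta)=
\begin{cases}
\frac12\Big((1-\sigma)(1+\beta)+\sqrt{(1-\sigma)^2(1+\beta)^2-4(1-\sigma)\beta}\Big),&\beta\le\beta^\star,\\
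\sqrt{(1-\sigma)\beta},&\beta^\star<\beta<1-\sigma,\\
\beta,&\beta\ge1-\sigma.
\end{cases}
\]
Our aim is to replace $\overline M_\sigma(\beta)$ by the best possible factor.

\subsection{Notations}
The norm on $\RR^n$ is Euclidean and $\N=\{1,2,\dots\}$.
The Moreau envelope of $\varphi$ is $\env_\varphi(v):=\min_u\{\varphi(u)+\frac12\|u-v\|^2\}$, and $\prox_\varphi(v)$ is the minimizer.
The class $\mathcal G$ consists of the proper closed convex functions with $\varphi\ge\varphi(0)=0$.
We abbreviate
\[
c:=1-\sigma,\quad p:=c(1+\beta),\quad d:=c\beta,\quad \chi(z):=z^2-pz+d,\quad H(z):=\frac pz-\frac d{z^2}.
\]

\subsection{Literature reviews}
On composite problems, the exact rate at $\beta=0$ is due to Taylor, Hendrickx and Glineur \cite{thg}.
For $\beta>0$ the results we know are upper bounds.
Besides \eqref{eq:lw}, they include linear convergence under an error bound \cite{wcp} and explicit rates under quadratic growth \cite{adlr}.

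More is known when $g\equiv0$.
Lessard, Recht and Packard \cite{lrp} bounded rates with Zames--Falb multipliers \cite{zf}, and noncausal versions appear in \cite{mse}.
Gannot \cite{gannot} obtained an analytic bound at $\beta^\star$.
Pokutta and Stellato \cite{ps} characterized the exact smooth rate at $\beta^\star$ by mixtures of spirals. They showed that it is $1-\frac43\sqrt\sigma+o(\sqrt\sigma)$ and has no general formula in radicals.
Pasechnyuk-Vilensky and Tak\'a\v c gave such a characterization for the heavy ball method, with a region where quadratics are worst \cite{pt1}, and then for all stationary linear methods \cite{pt2}.
The latter paper also gives the leading term of the smooth rate when $1-\beta\asymp\sqrt\sigma$, which matches the continuous time rate of Aujol, Dossal and Rondepierre \cite{adr}.

These exactness results concern a single smooth function.
Some methods keep their smooth rate when a proximal term is added \cite{utdt}, but we show that \eqref{eq:alg} in general does not.
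Section \ref{sec:aux} carries the approach of \cite{ps,pt1,pt2} over to two convex functions in series.
The separation argument, the spirals and the extra coordinate that repairs the initialization are found in those papers. The homotopy argument is that of Megretski and Rantzer \cite{mr}.

\subsection{Our contributions}
Let $r^*$ be the worst case linear rate of the objective gap. The following hold for every $\sigma\in(0,1)$.
\begin{enumerate}
\item Theorem \ref{thm:explicit} gives $F(x_k^+)-F(\bar x)\le12L\bar r^{\,k}\|\hat x-\bar x\|^2$ for all $\beta\in[0,1]$, with an explicit $\bar r\le\min\{\overline M_\sigma(\beta)^{4/3},1-\sigma\}$.
This improves the factor in \eqref{eq:lw} for every $\beta$, at the cost of a larger absolute constant.
\item Theorem \ref{thm:rate}, our main result, characterizes $r^*$ for all $\beta\in[0,1]$.
For $\beta\le\beta^\star$ we have $r^*=\overline M_\sigma(\beta)^2$ if and only if $\beta$ is at most an explicit threshold $\beta_c$.
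Near $\beta=1$ we have $r^*=(1-\sigma)\beta$.
The composite and smooth rates agree only when both equal the quadratic rate.
\item Theorem \ref{thm:finite} gives the smallest valid right hand side of \eqref{eq:lw} for every $k$, on an interval of momentum parameters whose right endpoint tends to $0.3$ as $\sigma\to0$.
\end{enumerate}
Section \ref{sec:prelim} rewrites the algorithm with two proximal maps.
Section \ref{sec:aux} relates its rate to multipliers, and Section \ref{sec:main} proves the three theorems.
Section \ref{sec:pep} compares with the numerical values in \cite{liwang}.
Longer computations are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions and the overall setup}
\begin{assumption}[Problem class]\label{ass}
The function $f:\RR^n\to\RR$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\sigma=\mu/L\in(0,1)$.
The function $g$ is proper, closed and convex, and $\bar x$ is the minimizer of $F=f+g$.
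\end{assumption}

\begin{definition}[Worst case gap and rate]
For fixed $\sigma$ and $\beta$, let
\[
\tau_k:=\sup\frac{F(x_k^+)-F(\bar x)}{L\|\hat x-\bar x\|^2},\qquad r^*:=\limsup_{k\to\infty}\tau_k^{1/k}.
\]
The supremum is over all $n$, all problems in Assumption \ref{ass} with $\mu/L=\sigma$, and all $\hat x\ne\bar x$.
Restricting it to $g\equiv0$ defines the smooth rate $\rs\le r^*$.
\end{definition}

\subsection{The two proximal form}
\begin{fact}[Moreau envelopes {\cite[Chapters 12 and 18]{bc}}]\label{fact}
A function on $\RR^n$ equals $\env_\varphi$ for a proper closed convex $\varphi$ if and only if it is convex with $1$-Lipschitz gradient.
In that case $\prox_\varphi=\mathrm{Id}-\nabla\env_\varphi$ is nonexpansive, and $\varphi$ and $\env_\varphi$ have the same infimum and the same minimizers.
\end{fact}

\begin{lemma}[Two proximal form]\label{lem:form}
Under Assumption \ref{ass} there are $\varphi,\psi\in\mathcal G$ such that, for all $y$,
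\begin{align*}
T(\bar x+y)-\bar x&=\prox_\psi(\prox_\varphi(cy)),\\
\tfrac1L\big(F(\bar x+y)-F(\bar x)\big)&=E(y):=\tfrac\sigma2\|y\|^2+\psi(y)+\tfrac1c\env_\varphi(cy).
\end{align*}
If $g\equiv0$ then $\psi\equiv0$. Conversely, every pair $\varphi,\psi\in\mathcal G$ arises from a problem with $L=1$, $\bar x=0$ and $g=\psi$.
\end{lemma}
\begin{proof}
The function $f_0(y):=\frac1L\big(f(\bar x+y)-f(\bar x)-\ip{\nabla f(\bar x)}y\big)-\frac\sigma2\|y\|^2$ lies in $\mathcal G$ and has $c$-Lipschitz gradient.
By Fact \ref{fact}, $cf_0(\cdot/c)=\env_\varphi$ with $\varphi\in\mathcal G$, and
\[
\prox_\varphi(cy)=cy-\nabla f_0(y)=y-\tfrac1L\big(\nabla f(\bar x+y)-\nabla f(\bar x)\big).
\]
Since $-\nabla f(\bar x)\in\partial g(\bar x)$, the function $\psi(y):=\frac1L\big(g(\bar x+y)-g(\bar x)+\ip{\nabla f(\bar x)}y\big)$ lies in $\mathcal G$.
Both identities follow. For the converse take $f(y)=\frac\sigma2\|y\|^2+\frac1c\env_\varphi(cy)$.
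\end{proof}

Put $y_0:=\hat x-\bar x$ and $y_k:=x_{k-1}^+-\bar x$ for $k\in\N$. Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:run}
v_k=p_ky_{k-1}-d_ky_{k-2},\qquad u_k=\prox_\varphi(v_k),\qquad y_k=\prox_\psi(u_k),
\end{equation}
where $(p_k,d_k)=(c,0)$ for $k=1,2$ and $(p_k,d_k)=(p,d)$ for $k\ge3$.
We call \eqref{eq:run} a \emph{run}. Thus $\tau_k=\sup E(y_{k+1})/\|y_0\|^2$ over all runs.
Every run satisfies $\|y_k\|\le\|u_k\|\le\|v_k\|$ and
\[
a_k:=v_k-u_k\in\partial\varphi(u_k),\qquad b_k:=u_k-y_k\in\partial\psi(y_k).
\]

\begin{lemma}[Two convexity inequalities]
Let $\varphi,\psi\in\mathcal G$. If $b\in\partial\psi(y)$, $\psi(y')<\infty$ and $0\le A'\le A$, then
\begin{equation}\label{eq:lag}
A\psi(y)-A'\psi(y')\le\ip b{Ay-A'y'}.
\end{equation}
If $\varphi(u)<\infty$ and $B\in[0,1]$, then for all $y$,
\begin{equation}\label{eq:obj}
E(y)\le\tfrac\sigma2\|y\|^2+\psi(y)+B\varphi(u)+\tfrac c2\|Bu-y\|^2.
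\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:lag}, add the subgradient inequalities toward $y'$ and toward $0$ with weights $A'$ and $A-A'$.
For \eqref{eq:obj}, test the envelope at $cBu$ and use $\varphi(cBu)\le cB\varphi(u)$.
\end{proof}

\subsection{The quadratic rate and the momentum threshold}\label{sec:roots}
For $\beta\le\beta^\star$, the polynomial $\chi$ has real roots $\lambda\ge\omega\ge0$. They satisfy $\lambda=\overline M_\sigma(\beta)$, $\lambda+\omega=p$ and $(1-\lambda)(1-\omega)=\sigma$.
Hence, as $\beta$ goes from $0$ to $\beta^\star$, $\lambda$ decreases strictly from $c$ to $1-\sqrt\sigma$ and $q:=\omega/\lambda$ increases strictly from $0$ to $1$.
For $\beta\ge\beta^\star$ both roots have modulus $\sqrt d$. Define
\[
r_Q:=\lambda^2\quad(\beta\le\beta^\star),\qquad r_Q:=d\quad(\beta\ge\beta^\star).
\]
Let $(P_k)$ be the scalar run with $\varphi=\psi=0$ and $P_0=1$. It is the run on the quadratic $\frac\sigma2y^2$. For $\beta<\beta^\star$,
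\begin{equation}\label{eq:P}
P_k=c\,\frac{(1-\omega)\lambda^k-(1-\lambda)\omega^k}{\lambda-\omega}\qquad(k\in\N).
\end{equation}
For $\beta\ge\beta^\star$ it is a nonzero solution of a recurrence whose roots have equal modulus.
In both cases $\limsup|P_k|^{2/k}=r_Q$, so
\[
(1-\sqrt\sigma)^2\le r_Q\le\rs\le r^*.
\]

\begin{definition}[The threshold and the explicit factor]\label{def:bc}
Let $\beta_c\in(0,\beta^\star)$ be the solution of
\[
D:=2(1+\lambda)(1-q)-(1-\lambda)(1+q)^2=0.
\]
For $\beta\le\beta_c$ put $\bar r:=\lambda^2$. For $\beta_c<\beta\le1$ put $\bar r:=\rho^2$, where $\rho$ is the positive root of $2\rho^3+\rho^2=p\rho+d$.
\end{definition}
The quantity $(1+q)^2/(1-q)$ increases from $1$ to $\infty$ with $\beta$, while $(1+\lambda)/(1-\lambda)>1$ decreases.
So $\beta_c$ exists and is unique, and for $\beta\le\beta^\star$ we have $D\ge0$ exactly when $\beta\le\beta_c$.
The cubic has one positive root by Descartes' rule.

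\begin{lemma}[Properties of $\bar r$]\label{lem:rbar}
Let $\beta\in[0,1]$, $r=\bar r$ and $\rho=\sqrt r$. Then:
\begin{enumerate}
\item $r_Q\le r\le\min\{c,\overline M_\sigma(\beta)^{4/3}\}$;
\item $\sigma\le|\chi(r)|/r+2(1-\rho)^2$;
\item $|H(z)(1-z)+1-\bar z|\le2(1-\re z)$ whenever $|z|=\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:rbar}.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}
\subsection{Multipliers and certificates}
For complex $z$ with $0<|z|<1$ and $j\in\Z\setminus\{0\}$, put
\[
\pi_j(z):=\frac{1-z^j}{1-|z|^{2j}},\qquad\pi_\infty:=1,\qquad\pi_{-\infty}:=0.
\]
Let $m_{jl}:=\pi_j-\pi_{-l}$ for $j,l\in\N\cup\{\infty\}$, and let $\mathcal M$ be the set of their finite nonnegative combinations.
From $\pi_{-j}=1-\overline{\pi_j}$ and $\re\pi_j\ge1/(1+|z|^j)$ for $j\in\N$, we get
\begin{equation}\label{eq:rem}
\re m_{jl}\ge\frac{1-|z|}{1+|z|},\qquad m_{\infty1}=\frac{1-\bar z}{1-|z|^2}.
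\end{equation}
On compact subsets of the punctured disc, $\pi_j\to\pi_{\pm\infty}$ uniformly as $j\to\pm\infty$. The family $(m_{jl})$ is therefore bounded and equicontinuous on such sets.

For $m_1,m_2\in\mathcal M$ and $y,u\in\mathbb C$, define the Hermitian form
\begin{align}
\mathcal J(z;y,u)&:=\re\big[\overline{(Hy-u)}\,m_1u+\overline{(u-y)}\,m_2y\big]\notag\\
&\phantom{:}=-|u|^2\re m_1-|y|^2\re m_2+\re\big[\bar u\,(H\overline{m_1}+m_2)\,y\big].\label{eq:J}
\end{align}

\begin{definition}[Certified factor]\label{def:cert}
A number $r\in(0,1)$ is \emph{certified} if there are $m_1,m_2\in\mathcal M$ with
\begin{equation}\label{eq:cert}
|H\overline{m_1}+m_2|^2<4\re m_1\re m_2\qquad\text{on the circle }|z|^2=r.
\end{equation}
Equivalently, $\mathcal J$ is negative definite on that circle.
We call $r$ \emph{smoothly certified} if some $\mathcal J$ is negative there for $u=y\ne0$.
\end{definition}
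By continuity and compactness, both properties are open in $r$.

Let $\ell^2_r$ be the Hilbert space of sequences $(y_k)_{k\in\Z}$ in $\RR^n$ with inner product $\ip by_r:=\sum_kr^{-k}\ip{b_k}{y_k}$.
On $|z|^2=r$, the function $H$ and the members of $\mathcal M$ are real Laurent polynomials. They act on $\ell^2_r$ by $(z^jy)_k=y_{k+j}$.
Parseval's identity for $\hat y(z)=\sum_kz^{-k}y_k$ gives, for all $y,u\in\ell_r^2$,
\begin{equation}\label{eq:parseval}
\ip{Hy-u}{m_1u}_r+\ip{u-y}{m_2y}_r=\frac1{2\pi}\int_0^{2\pi}\mathcal J(z;\hat y,\hat u)\,d\theta,\qquad z=\sqrt r\exp(i\theta),
\end{equation}
where $\mathcal J$ is summed over the $n$ coordinates.

\begin{lemma}[Multiplier inequality]\label{lem:mult}
Let $\psi\in\mathcal G$ and $y,b\in\ell^2_r$ with $b_k\in\partial\psi(y_k)$ for all $k$. Then $\ip b{my}_r\ge0$ for all $m\in\mathcal M$.
\end{lemma}
\begin{proof}
The sum $\Gamma:=\sum_kr^{-k}\psi(y_k)$ satisfies $0\le\Gamma\le\ip by_r$.
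Summing subgradient inequalities gives $\ip b{(1-z^j)y}_r\ge(1-r^j)\Gamma$ for $j\in\Z$.
Hence $\ip b{\pi_jy}_r\ge\Gamma\ge\ip b{\pi_{-l}y}_r$ for $j,l\in\N\cup\{\infty\}$.
\end{proof}

\subsection{Certificates and the worst case rate}
\begin{lemma}[Sufficiency]\label{lem:suff}
Let $r\in(r_Q,1)$. If $r$ is certified then $r^*\le r$. If $r$ is smoothly certified then $\rs\le r$.
\end{lemma}
\begin{proof}
For a finitely supported input $w$, consider the system
\[
v=Hy+w,\qquad u_k=\prox_\varphi(v_k),\qquad y_k=\prox_\psi(u_k),
\]
where all sequences vanish for $k\le0$.
A run corresponds to $w_1=c(\hat x-\bar x)$, $w_2=-dy_1$ and $w_k=0$ for $k\ge3$.
The operator $H$ has norm at most $\kappa:=p/\sqrt r+d/r$.

Suppose first that $v\in\ell^2_r$, so that $u,y\in\ell^2_r$. Lemma \ref{lem:mult} and \eqref{eq:parseval} give
\[
0\le\ip{v-u}{m_1u}_r+\ip{u-y}{m_2y}_r\le-\varepsilon\|u\|_r^2+K\|w\|_r\|u\|_r,
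\]
where $\varepsilon,K>0$ depend only on the certificate. Since $\|y\|_r\le\|u\|_r$,
\begin{equation}\label{eq:apriori}
\|v\|_r\le C\|w\|_r,\qquad C:=1+\kappa K/\varepsilon.
\end{equation}

We now show that $v\in\ell^2_r$ always holds.
For $s\in[0,1]$, replace each proximal map by $(1-s)\mathrm{Id}+s\prox$.
By Fact \ref{fact}, applied to $s\env$, these are again proximal maps of functions in $\mathcal G$.
Their composition $T_s$ satisfies $\|T_sx-T_{s'}x\|\le2|s-s'|\|x\|$.
Call $s$ \emph{good} if the solution of $v=HT_sv+w$ lies in $\ell^2_r$ for every finitely supported $w$.
The value $s=0$ is good because the system is then linear and $r>r_Q$.

Let $s$ be good and $4C\kappa|s-s'|\le1$.
A solution for $s'$ solves the system for $s$ with input $w+H(T_{s'}v-T_sv)$.
Truncate this input after time $N$, and write $\|\cdot\|_{r,N}$ for the norm over $k\le N$. Causality and \eqref{eq:apriori} give
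\[
\|v\|_{r,N}\le C\|w\|_r+2C\kappa|s-s'|\,\|v\|_{r,N}\le C\|w\|_r+\tfrac12\|v\|_{r,N}.
\]
So $s'$ is good, and after finitely many steps so is $s=1$.

Finally, \eqref{eq:obj} with $B=1$ gives
\[
E(y_k)\le\tfrac12\|y_k\|^2+\ip{b_k}{y_k}+\ip{a_k}{u_k}+\tfrac12\|b_k\|^2\le\tfrac12\|v_k\|^2\le\tfrac12C^2r^k\|w\|_r^2.
\]
For a run, $\|w\|_r^2\le2r^{-2}\|\hat x-\bar x\|^2$, which proves $r^*\le r$.
If $\psi\equiv0$ then $u=y$ throughout, so a smooth certificate suffices.
\end{proof}

\begin{lemma}[Necessity]\label{lem:nec}
Let $r\in(0,1)$. If $r$ is not certified then $r^*\ge r$. If $r$ is not smoothly certified then $\rs\ge r$.
\end{lemma}
\begin{proof}
\emph{Separation.}
Let $\Omega:=\{(z,y,u):|z|^2=r,\ |y|^2+|u|^2=1\}$.
The forms $\mathcal J$ make up a convex cone in $C(\Omega)$ which misses the open convex cone of strictly negative functions.
By the Hahn--Banach and Riesz theorems, some probability measure $\nu$ on $\Omega$ has $\int\mathcal J\,d\nu\ge0$ for all $m_1,m_2\in\mathcal M$.

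\emph{A self-similar trajectory.}
In the real Hilbert space $L^2(\nu;\mathbb C)$ define
\[
Y_k:=z^ky,\quad U_k:=z^ku,\quad V_k:=pY_{k-1}-dY_{k-2},\quad A_k:=V_k-U_k,\quad B_k:=U_k-Y_k.
\]
Call a family of triples $(Y_k,B_k,\psi_k)$ \emph{convex data} if it contains $(0,0,0)$ and $\psi_j\ge\psi_k+\ip{B_k}{Y_j-Y_k}$ for every two of its members.
Taking $m_1=0$ shows that there is a number $\Gamma$ with
\[
\ip{B_0}{\pi_{-l}Y_0}\le\Gamma\le\ip{B_0}{\pi_jY_0}\qquad(j,l\in\N\cup\{\infty\}).
\]
This says that $0\le\Gamma\le\ip{B_0}{Y_0}$ and $\ip{B_0}{Y_0-Y_j}\ge(1-r^j)\Gamma$ for all $j\in\Z$.
Since $\ip{B_k}{Y_{k+j}}=r^k\ip{B_0}{Y_j}$, the triples $(Y_k,B_k,\Gamma r^k)_{k\in\N}$ and $(0,0,0)$ are convex data.
Taking $m_2=0$ likewise gives convex data $(U_k,A_k,\Gamma'r^k)$.
Moreover $Y_0\ne0$, since otherwise $\ip{A_0}{U_0}=-1<0$.

\emph{Initialization.}
Start from $V_1/c$ and replace $A_2$ by $cY_1-U_2$. The linear relations of \eqref{eq:run} then hold for all $k\in\N$.
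Only the inequalities involving $A_2$ can now fail, and they fail by a bounded amount.

To repair them, take the scalar run with $\varphi(u)=\frac52u^2$, $\psi=0$ and $y_0=1$. It has $y_k=u_k=v_k/6$. With $\epsilon=c/6$,
\[
u_1=\epsilon,\qquad u_2=\epsilon^2,\qquad-\epsilon^2\le u_3\le\epsilon^2/3,\qquad|u_k|\le\epsilon^2/2\quad(k\ge4).
\]
The last bound follows from $|u_k|\le\frac12\max(|u_{k-1}|,|u_{k-2}|)$.
So $u_2$ is at distance at least $\epsilon^2/2$ from $0$ and from every other $u_j$, and the corresponding subgradient inequalities at $u_2$ have slack at least $5\epsilon^4/8$.
Append a large multiple of this run as an extra coordinate, and add its function values. Both families are then convex data.

\emph{Interpolation.}
For a horizon $N$, work in the span of the vectors with index at most $N$.
Define $\varphi$ and $\psi$ as the maxima of the affine functions given by the respective triples with $k\le N$ and by $(0,0,0)$.
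They lie in $\mathcal G$ and have the prescribed subgradients, so the run follows our trajectory for $N$ steps.
Its starting point does not depend on $N$, and $E(y_N)\ge\frac\sigma2r^N\|Y_0\|^2$. Hence $r^*\ge r$.

In the smooth case restrict $\Omega$ to $u=y$. Then $B_k=0$ and $\Gamma=0$, so $\psi\equiv0$.
\end{proof}

\begin{lemma}[A test for a strictly slower rate]\label{lem:test}
Let $r\in(0,1)$, let $\nu$ be a probability measure on $|z|^2=r$, and let $u$ be a bounded measurable function on this circle. If
\[
\inf_{j,l}\int\re\big[\overline{(u-1)}\,m_{jl}\big]d\nu>0\quad\text{and}\quad\inf_{j,l}\int\re\big[\overline{(H-u)}\,u\,m_{jl}\big]d\nu>0,
\]
then $r^*>r$.
\end{lemma}
\begin{proof}
By equicontinuity, both inequalities persist when $H$ and $m_{jl}$ are evaluated at $tz$, for some $t>1$ with $t^2r<1$.
Then $\int\mathcal J(tz;1,u(z))\,d\nu\ge0$ for all $m_1,m_2\in\mathcal M$, so $t^2r$ is not certified. Apply Lemma \ref{lem:nec}.
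\end{proof}

\section{Main Results}\label{sec:main}
We first prove an explicit bound, which in particular shows that $r^*<1$.
We then determine $r^*$, and finally compute $\tau_k$ itself for moderate momentum.

\subsection{An explicit bound for every momentum parameter}
\begin{theorem}[Explicit linear convergence]\label{thm:explicit}
Let Assumption \ref{ass} hold, let $\beta\in[0,1]$, and let $\bar r$ be given by Definition \ref{def:bc}. Then for all $k\ge0$,
\[
F(x_k^+)-F(\bar x)\le12\,L\,\bar r^{\,k}\,\|\hat x-\bar x\|^2.
\]
\end{theorem}
\begin{proof}
Write $r=\bar r$, $\rho=\sqrt r$ and $\delta=1-r$. For arbitrary $y,u\in\ell^2_r$ and $v=Hy$, put
\[
R_k:=\ip{v_k-u_k}{u_k-ru_{k-1}}+\ip{u_k-y_k}{y_k-ry_{k-1}}.
\]
With $m_1=m_2=1-\bar z=1-r/z$, Lemma \ref{lem:rbar}(iii) makes \eqref{eq:J} negative semidefinite. So \eqref{eq:parseval} gives
\begin{equation}\label{eq:sum}
\sum_{k\in\Z}r^{-k}R_k\le0.
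\end{equation}
We apply \eqref{eq:sum} to sequences that agree with a run for $1\le k\le N$ and have an artificial past and future.

\emph{The past.}
Let $W_k:=\varphi(u_k)+\psi(y_k)$ and $\Upsilon_N:=c^2r^{N-1}\|\hat x-\bar x\|^2$.
Set $y_k=u_k=y_1$ for $k\le0$. Then $(Hy)_k$ is the vector $v_k$ of the run for $2\le k\le N+1$. Direct substitution gives
\[
\sum_{k\le1}r^{1-k}R_k=-\sigma\|y_1\|^2-\sigma\ip{y_1}{b_1}-\|b_1\|^2.
\]
By \eqref{eq:lag}, $R_k\ge W_k-rW_{k-1}$ for $2\le k\le N$.
Whatever the future is, its contribution $\Theta:=\sum_{j\ge1}r^{-j}R_{N+j}$ therefore satisfies
\begin{align}
W_N+\Theta&\underset{(1)}\le r^{N-1}\big(W_1+\sigma\|y_1\|^2+\sigma\ip{y_1}{b_1}+\|b_1\|^2\big)\notag\\
&\underset{(2)}\le r^{N-1}\ip{a_1+u_1}{u_1}\underset{(3)}\le\Upsilon_N.\label{eq:master}
\end{align}
Step (1) telescopes \eqref{eq:sum}.
Step (2) uses $W_1\le\ip{a_1}{u_1}+\ip{b_1}{y_1}$ and $\ip{b_1}{y_1}\ge0$, where $a_1,b_1$ are the subgradients of the run.
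Step (3) uses $a_1+u_1=c(\hat x-\bar x)$ and $\|u_1\|\le c\|\hat x-\bar x\|$.

\emph{Three futures.}
In (a) and (b) we take $u_k=v_k$ and $y_k=ry_{k-1}$ for $k\ge N+2$, so that $R_k=0$ for those $k$.
\begin{enumerate}[label=(\alph*)]
\item The choice $u_{N+1}=v_{N+1}$, $y_{N+1}=\frac12(v_{N+1}+ry_N)$ gives $\Theta=\|v_{N+1}-ry_N\|^2/(4r)$.
\item The choice $u_{N+1}=v_{N+1}+\frac r2b_N$, $y_{N+1}=v_{N+1}$ gives $\Theta=\frac r4\|b_N\|^2$.
\item Take $u_{N+j}=v_{N+j}$ and $y_{N+j}=r^jy_N+(j-1)r^{j-2}\xi$ for $j\ge1$.
Then $y_{N+j}-ry_{N+j-1}$ is $0$ for $j=1$ and $r^{j-2}\xi$ for $j\ge2$. Using $\chi(1)=\sigma$,
\[
\Theta=r^{-2}\Big\langle\xi,\sum_{j\ge2}(v_{N+j}-y_{N+j})\Big\rangle=-r^{-2}\Big\langle\xi,\frac{\chi(r)}\delta y_N+\frac\sigma{\delta^2}\xi\Big\rangle.
\]
The choice $\xi=-\delta\chi(r)y_N/(2\sigma)$ gives $\Theta=\chi(r)^2\|y_N\|^2/(4r^2\sigma)$.
\end{enumerate}
All these sequences lie in $\ell^2_r$.

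\emph{Conclusion.}
By (a), \eqref{eq:master} and $W_N\ge0$, the run satisfies
\[
\|y_{N+1}\|\le\|v_{N+1}\|\le r\|y_N\|+2\sqrt{\Upsilon_{N+1}}.
\]
As $\|y_1\|\le\sqrt{\Upsilon_1}$, induction gives $(1-\rho)\|y_N\|\le2\sqrt{\Upsilon_N}$.
Combining this with (c) and Lemma \ref{lem:rbar}(ii),
\[
\sigma\|y_N\|^2\le2\sqrt{\sigma\Upsilon_N}\,\|y_N\|+8\Upsilon_N,\qquad\text{so}\qquad\sigma\|y_N\|^2\le16\Upsilon_N.
\]
By (b) and $r\le c$, we have $W_N+\frac c2\|b_N\|^2\le\frac{2c}r\Upsilon_N$.
Now \eqref{eq:obj} with $B=1$ yields $E(y_N)\le(8+2c/r)\Upsilon_N$.
Since $r\ge(1-\sqrt\sigma)^2$, we have $c^3/r\le(1-\sqrt\sigma)(1+\sqrt\sigma)^3\le27/16$.
Thus $8c^2+2c^3/r<12$, and we take $N=k+1$.
\end{proof}

\subsection{The exact rate}
Theorem \ref{thm:explicit} shows that $r^*=r_Q$ for $\beta\le\beta_c$. The first proposition shows that this threshold is sharp.

\begin{proposition}[The rate for $\beta_c<\beta\le\beta^\star$]\label{prop:gap}
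If $\beta_c<\beta\le\beta^\star$, then $r^*>r_Q$.
\end{proposition}
\begin{proof}
Let $z=\lambda\exp(i\theta)$ with $\theta>0$ small. Then $H(z)=(1+q)\exp(-i\theta)-q\exp(-2i\theta)$.
Let $u$ be the square root of $H(z)$ near $1$. Its expansion is
\[
b:=u-1=-\frac{i(1-q)}2\theta+\frac{q^2+4q-1}8\theta^2+O(\theta^3).
\]
The numbers $j^2\lambda^j/|1-\lambda^{2j}|$ are bounded, so uniformly in $j\in\Z\setminus\{0\}$,
\[
\pi_j(z)=\frac1{1+\lambda^j}-i\theta\frac{j\lambda^j}{1-\lambda^{2j}}+O(\theta^2).
\]
Here $D<0$, and $(1-\lambda)(q^2+4q-1)=4\lambda(1-q)+|D|$. Multiplying the expansions gives
\[
\frac8{\theta^2}\re[\bar b\,\pi_j]=4(1-q)\Big(\frac\lambda{1-\lambda}+\gamma_j\Big)+\frac{|D|}{(1-\lambda)(1+\lambda^j)}+O(\theta),
\]
where
\[
\gamma_j:=\frac{\lambda^j}{1-\lambda^{2j}}\Big(j-\frac{\lambda(1-\lambda^j)}{1-\lambda}\Big).
\]
The last bracket equals $j-(\lambda+\dots+\lambda^j)\ge0$ for $j>0$. It equals $(1+\lambda^{-1}+\dots+\lambda^{1-l})-l\ge0$ for $j=-l<0$.
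Thus $\gamma_j\ge0\ge\gamma_{-l}$ for $j,l\in\N$. It follows that, uniformly in $j$ and $l$,
\[
\frac8{\theta^2}\re[\bar b\,m_{jl}]\ge\frac{|D|}{1+\lambda}-O(\theta),
\]
and this extends to infinite indices by taking limits.
Since $\overline{(H-u)}\,u=|u|^2\bar b$, Lemma \ref{lem:test} applies to the point mass at $z$ once $\theta$ is small.
\end{proof}

For large momentum the quadratic becomes the worst case again.

\begin{proposition}[The rate near $\beta=1$]\label{prop:one}
There is $\beta_d\in(\beta^\star,1)$, depending on $\sigma$, such that $r^*=d$ for all $\beta\in[\beta_d,1]$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:suff} it suffices to certify $r$ whenever $(\beta,r)$ is near $(1,c)$ and $r>d$.
Put $e:=d/r<1$ and write $z=X+iY$ on $|z|^2=r$. Then
\[
z(1-H)=\ell(X)+i(1-e)Y,\qquad\ell(X):=(1+e)X-p.
\]
The zero $X_0$ of $\ell$ tends to $c$ as $(\beta,r)\to(1,c)$.

We take $m_1=m_2=m:=1-\bar z+t\tilde m$, with $t\ge0$ and $\tilde m\in\{1,m_{j1}\}$ for a fixed $j$.
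By \eqref{eq:rem}, $m$ agrees on the circle with a member of $\mathcal M$.
On the circle $zm=U(X)+iYV(X)$ with real polynomials $U,V$, and $U(X)=X-r+t\re(z\tilde m)$.
At $z_0:=c+i\sqrt{c-c^2}$, which has $|z_0|^2=c$,
\[
\re z_0=c>0,\qquad\re\big(z_0m_{j1}(z_0)\big)=\frac{c^{j+1}-\re z_0^{j+1}}{1-c^j}.
\]
By Dirichlet's approximation theorem, $\re z_0^{j+1}\ge\frac12c^{(j+1)/2}$ for infinitely many $j$. Fix $j$ so that the second quantity is negative.
Both signs are then available, so we can choose $\tilde m$ and $t\ge0$ with $U(X_0)=0$ and with $t\to0$ as $(\beta,r)\to(1,c)$.
Hence $U=\ell U_1$, where $U_1\to\frac12$ and $V\to1$ uniformly on $[-1,1]$.

Since $H\bar m+m=2\re m-(1-H)\bar m$, we obtain
\begin{multline*}
r\big(4(\re m)^2-|H\bar m+m|^2\big)\\
=\ell^2\big[4U_1\re m-|m|^2\big]+(1-e)Y^2\big[4V\re m-(1-e)|m|^2\big].
\end{multline*}
The brackets converge uniformly to $1-c$ and $4(1-X)$, which are bounded below by positive constants.
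Also $\ell$ and $Y$ have no common zero on the circle, because $|X_0|<\sqrt r$. This proves \eqref{eq:cert}.
\end{proof}

\begin{theorem}[The exact rate for all momentum parameters]\label{thm:rate}
Let $\sigma\in(0,1)$ and $\beta\in[0,1]$. Then $r_Q\le r^*\le\bar r<1$, and the following hold.
\begin{enumerate}
\item A number $r\in(r_Q,1)$ is certified if and only if $r>r^*$. Hence
\[
r^*=\inf\big\{r\in(r_Q,1):\ \eqref{eq:cert}\text{ holds for some }m_1,m_2\in\mathcal M\big\}.
\]
\item For $\beta\le\beta^\star$, we have $r^*=\overline M_\sigma(\beta)^2$ if and only if $\beta\le\beta_c$.
\item For $\beta\in[\beta_d,1]$, we have $r^*=(1-\sigma)\beta$.
\item We have $r^*=\rs$ if and only if $r^*=r_Q$. In particular $r^*>\rs$ for $\beta_c<\beta\le\beta^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first bounds come from Section \ref{sec:roots} and Theorem \ref{thm:explicit}.

(i) If $r$ is certified then so is a slightly smaller number, and Lemma \ref{lem:suff} gives $r^*<r$.
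Otherwise Lemma \ref{lem:nec} gives $r^*\ge r$. The same argument applies to $\rs$ and smooth certificates.

(ii) For $\beta\le\beta_c$ we have $r_Q=\bar r=\overline M_\sigma(\beta)^2$. The converse is Proposition \ref{prop:gap}.

(iii) This is Proposition \ref{prop:one}.

(iv) Since $r_Q\le\rs\le r^*$, it suffices to show that $\rs>r_Q$ implies $r^*>\rs$.
In that case $\rs$ is not smoothly certified, by the smooth version of (i).
Put $s:=H-1=-\chi(z)/z^2$, which has no zero on $|z|^2=\rs$.
The separation step of Lemma \ref{lem:nec} gives a probability measure $\nu$ on this circle with $\int\re[\bar s\,m_{jl}]\,d\nu\ge0$ for all $j,l$.
Take $u:=1+s/2+\varepsilon$. Uniformly in $j$ and $l$,
\begin{align*}
\int\re\big[\overline{(u-1)}\,m_{jl}\big]d\nu&\ge\varepsilon\int\re m_{jl}\,d\nu,\\
\int\re\big[\overline{(H-u)}\,u\,m_{jl}\big]d\nu&\ge\frac14\int|s|^2\re m_{jl}\,d\nu-O(\varepsilon).
\end{align*}
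By \eqref{eq:rem}, Lemma \ref{lem:test} applies for small $\varepsilon>0$.
\end{proof}

\begin{remark}
The input $w$ in Lemma \ref{lem:suff} can encode any initial pair. So $\rs$ at $\beta^\star$ is the factor determined in \cite{ps}, and (iv) shows that this factor fails on composite problems for every $\sigma$.
As $\sigma\to0$, the equation $D=0$ gives $1-q\sim1-\lambda$, and hence $1-\beta_c\sim3\sqrt{\sigma/2}$.
This is the damping at which the continuous time rate of \cite{adr} changes form.
\end{remark}

\subsection{The exact worst case at every iteration}
The ratio $\omega/\lambda^2$ increases with $\beta$, and for fixed $\beta<1$ it tends to $\beta$ as $\sigma\to0$.
So the next theorem covers an interval of momentum parameters starting at $0$, whose right endpoint tends to $0.3$.
Its proof constructs a dual solution of the performance estimation problem \cite{dt} for each horizon.
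The extremal example is a momentum version of the one dimensional example of \cite{thg}.

\begin{theorem}[Exact worst case gap]\label{thm:finite}
Suppose that $0\le\beta<\beta^\star$ and $\omega\le\frac3{10}\lambda^2$, and let $P_k$ be given by \eqref{eq:P}.
Under Assumption \ref{ass}, for every $k\ge0$,
\[
F(x_k^+)-F(\bar x)\le\frac\mu2\cdot\frac{P_{k+1}^2}{1-P_{k+1}^2}\,\|\hat x-\bar x\|^2.
\]
For each $k$, equality holds for some problem on $\RR$ and some $\hat x\neq\bar x$.
\end{theorem}
\begin{proof}
Let $N=k+1$ and $\tau:=\sigma P_N^2/(2(1-P_N^2))$. From now on $k$ is a running index.
The ratios $t_k:=P_k/P_{k-1}$ satisfy $t_1=t_2=c$ and $t_{k+1}=p-d/t_k$ for $k\ge2$.
The map $t\mapsto p-d/t$ is nondecreasing, fixes $\lambda$, and sends $c$ to $c-\sigma\beta$. Therefore
\begin{equation}\label{eq:t}
\lambda\le t_{k+1}\le t_k\le c.
\end{equation}

\emph{The example.}
Take $\varphi=0$ and $\psi(y)=\sigma P_N^2|y|$. Since $p_k-d_k=c$, the positive numbers
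\[
\tilde y_k:=P_k-P_N^2,\qquad\tilde u_k:=P_k-cP_N^2\qquad(k\le N)
\]
form a run, with $\tilde a_k=0$ and $\tilde b_k=\sigma P_N^2$.
It has $E(\tilde y_N)=\frac\sigma2P_N^2(1-P_N^2)=\tau\tilde y_0^2$.

\emph{The weights.}
Let $h_{N+1}=0$, $h_N=1$ and $h_k=p_{k+1}h_{k+1}-d_{k+2}h_{k+2}$ for $1\le k<N$.
Solving the linear recurrence $y_k=v_k-a_k-b_k$ gives
\begin{equation}\label{eq:h}
y_N=P_Ny_0-\sum_{k=1}^Nh_k(a_k+b_k).
\end{equation}
Backward induction, using $p-d/\lambda=\lambda$, shows that all $h_1,\dots,h_N$ are positive and
\begin{equation}\label{eq:hratio}
h_k\ge\lambda h_{k+1},\qquad h_{k-1}\ge(c-\omega)h_k=\lambda(1-\omega)h_k\qquad(2\le k\le N).
\end{equation}
Put $s_k:=\sigma P_Nh_k$, $S_k:=s_1+\dots+s_k$ and $S_0:=0$.
Applying \eqref{eq:h} to $y_k\equiv1$ gives $\sigma\sum h_k=1-P_N$, so $S_N=\tilde y_N$.
The weights $A_k:=S_k/\tilde y_k$ and $B_k:=S_k/\tilde u_k$, with $A_0=B_0=0$, are nondecreasing, and $B_N\le A_N=1$.

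\emph{The upper bound.}
Sum \eqref{eq:lag} with these weights and apply \eqref{eq:obj} with $B=B_N$. Every run then satisfies $E(y_N)-\tau\|y_0\|^2\le Q$, where
\begin{multline}\label{eq:Q}
Q:=\tfrac\sigma2\|y_N\|^2+\tfrac c2\|B_Nu_N-y_N\|^2-\tau\|y_0\|^2\\
+\sum_{k=1}^N\Big(\ip{b_k}{A_ky_k-A_{k-1}y_{k-1}}+\ip{a_k}{B_ku_k-B_{k-1}u_{k-1}}\Big).
\end{multline}
Substituting $a_k=p_ky_{k-1}-d_ky_{k-2}-u_k$ and $b_k=u_k-y_k$ makes $Q$ a quadratic form in $y_0,\dots,y_N,u_1,\dots,u_N$.
Lemma \ref{lem:Q} in Appendix \ref{app:Q} shows that $Q\le0$.
\end{proof}

\section{Comparison with PEP Values}\label{sec:pep}
Li and Wang \cite[Table 1]{liwang} computed $\tau_k$ numerically by performance estimation (PEP).
Nine of their instances satisfy the hypothesis of Theorem \ref{thm:finite}. No proof above depends on these numbers.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\sigma$&$\beta$&$k$&Bound \eqref{eq:lw}&Theorem \ref{thm:finite}&PEP value in \cite{liwang}\\\hline
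$0.1$&$0.1732$&$8$&$1.773\times10^{-1}$&$6.064\times10^{-3}$&$6.064\times10^{-3}$\\
&&$16$&$6.284\times10^{-2}$&$6.891\times10^{-4}$&$6.891\times10^{-4}$\\
&&$32$&$7.898\times10^{-3}$&$1.074\times10^{-5}$&$1.095\times10^{-5}$\\\hline
$0.05$&$0.2115$&$8$&$2.954\times10^{-1}$&$1.215\times10^{-2}$&$1.215\times10^{-2}$\\
&&$16$&$1.745\times10^{-1}$&$3.222\times10^{-3}$&$3.223\times10^{-3}$\\
&&$32$&$6.093\times10^{-2}$&$3.528\times10^{-4}$&$3.529\times10^{-4}$\\\hline
$0.025$&$0.2423$&$8$&$3.820\times10^{-1}$&$1.640\times10^{-2}$&$1.640\times10^{-2}$\\
&&$16$&$2.919\times10^{-1}$&$6.191\times10^{-3}$&$6.191\times10^{-3}$\\
&&$32$&$1.704\times10^{-1}$&$1.590\times10^{-3}$&$1.590\times10^{-3}$\\\hline
\end{tabular}
\end{center}
Eight values agree to within one unit in the last digit. The remaining one differs by about $2\times10^{-7}$, presumably because of solver tolerance.

The closed form of the rate holds on a much longer interval.
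For $\sigma=0.1$, $0.05$ and $0.025$, the threshold $\beta_c$ is about $0.496$, $0.615$ and $0.712$, while $\beta^\star$ is about $0.519$, $0.635$ and $0.727$.

\section{Conclusion and Future Works}
The worst case rate of constant momentum on strongly convex composite problems is given by the frequency inequality \eqref{eq:cert}.
A quadratic is the worst case for $\beta\le\beta_c$ and again near $\beta=1$.
On $(\beta_c,\beta^\star]$ the method is slower than on quadratics, and also slower than on smooth problems.

Two questions remain.
Between $\beta_c$ and $\beta_d$ our description of $r^*$ is variational, and we have not computed the smallest admissible $\beta_d$.
We also do not know the full range of $\beta$ on which the formula of Theorem \ref{thm:finite} holds, since the constant $\frac3{10}$ was chosen to keep the estimates short.

\appendix
\section{Proof of Lemma \ref{lem:rbar}}\label{app:rbar}
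Put $e:=d/r$ and $\alpha:=p/\rho$. If $\beta\le\beta_c$, then $\rho=\lambda$, $e=q$ and $\alpha=1+e$.

(i) The case $\beta\le\beta_c$ is immediate, so let $\beta>\beta_c$.
The cubic $C(t):=2t^3+t^2-pt-d=\chi(t)+2(t^3-d)$ is negative on $(0,\rho)$ and positive beyond $\rho$. We have
\[
C(\sqrt d)=c(\beta-1)\sqrt d\le0,\qquad C(\sqrt c)=c(1-\beta)(1+\sqrt c)\ge0,\qquad C(d^{1/3})=\chi(d^{1/3}).
\]
If $\beta\ge\beta^\star$, then $\chi\ge0$ on $\RR$.
If $\beta<\beta^\star$, then $q>\lambda$, because $q\le\lambda$ would imply $D\ge0$. In this case $d>\lambda^3$, which gives $\chi(d^{1/3})>0$ and $C(\lambda)<0$.
In both cases $r_Q\le r\le\min\{c,d^{2/3}\}$ and $d\le r$. Since $\sqrt d\le\overline M_\sigma(\beta)$, this proves (i). It also shows that
\begin{equation}\label{eq:segment}
\rho\le e\le1,\qquad\alpha+e=1+2\rho\qquad(\beta>\beta_c).
\end{equation}

(ii) For $\beta\le\beta_c$ we have $\chi(r)/r=(1-\rho)(q-\rho)$, so
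\[
\sigma=(1-\rho)(1-q\rho)=(1-r)(1-\rho)-\rho\chi(r)/r.
\]
For $\beta>\beta_c$, use the identity $\sigma=\chi(r)/r+(1-r)(1-e)$ and \eqref{eq:segment}.
In both cases the claim follows from $1-r\le2(1-\rho)$.

(iii) Write $z=\rho\zeta$ with $|\zeta|=1$, and let $t=\re\zeta$. After multiplication by $\zeta$, the claim reads
\[
\Delta(\alpha,e):=4(1-\rho t)^2-\big|(\alpha-e\bar\zeta)(1-\rho\zeta)+\zeta-\rho\big|^2\ge0.
\]
For fixed $\rho$ and $\zeta$, the function $\Delta$ is concave in $(\alpha,e)$. Expansion gives
\begin{align*}
\Delta(1+e,e)&=2(1-\rho)\big[2(1+\rho)(1-e)-(1-\rho)(1+e)^2\big](1-t)\\
&\qquad+4\big[\rho^2(1-e^2)+e(1-\rho)(1-e\rho)\big](1-t)^2,\\
\Delta(2\rho,1)&=4(1-\rho^2)(t-\rho)^2.
\end{align*}
The second bracket is nonnegative for $e\in[0,1]$.
For $\beta\le\beta_c$ the first bracket is $D\ge0$, which proves the claim.
The first bracket is also nonnegative at $e=\rho$.
For $\beta>\beta_c$, \eqref{eq:segment} places $(\alpha,e)$ on the segment from $(1+\rho,\rho)$ to $(2\rho,1)$, and concavity finishes the proof. \qed

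\section{Auxiliary Result for the Proof of Theorem \ref{thm:finite}}\label{app:Q}
\begin{lemma}[The sign of $Q$]\label{lem:Q}
Under the hypothesis of Theorem \ref{thm:finite}, the form \eqref{eq:Q} is negative semidefinite.
\end{lemma}
\begin{proof}
The form acts coordinatewise, so let $n=1$. In this proof we set $(p_{N+1},d_{N+1}):=(c,0)$, which does not affect $Q$.

\emph{Reduction to differences.}
The derivative of $Q$ at $(\tilde y,\tilde u)$ in a direction $(y,u)$ is
\[
(\sigma\tilde y_N+\sigma P_N^2)y_N-2\tau\tilde y_0y_0+\sum_ks_k(a_k+b_k)=\sigma P_N\Big(y_N-P_Ny_0+\sum_kh_k(a_k+b_k)\Big).
\]
It vanishes by \eqref{eq:h}.
So in the variables $\xi_k:=y_k/\tilde y_k$ and $\eta_k:=u_k/\tilde u_k$, the matrix of $Q$ has zero row sums.
Consequently $-2Q$ is obtained from $Q$ by dropping the pure squares and replacing each product of two distinct variables by their squared difference.

Put $\alpha_k:=\eta_k-\xi_{k-1}$ and $\gamma_k:=\xi_k-\eta_k$. Let $G_k:=d\tilde y_{k-1}S_{k+1}$ for $2\le k\le N-1$, and $G_k:=0$ otherwise.
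Reading off the mixed coefficients of \eqref{eq:Q} gives
\begin{align*}
-2Q={}&\sum_{k=1}^N\Big[S_k(\tilde u_k-p_{k+1}\tilde y_k)\gamma_k^2+\big((p_k+d_{k+1})\tilde y_{k-1}S_k-\tilde u_kS_{k-1}\big)\alpha_k^2\Big]\\
&+\sum_{k=1}^N\tilde y_kS_{k-1}(\alpha_k+\gamma_k)^2\\
&+\sum_{k=1}^{N-1}\Big[\tilde u_{k+1}S_k(\gamma_k+\alpha_{k+1})^2-G_k(\alpha_k+\gamma_k+\alpha_{k+1})^2\Big].
\end{align*}
We use $(\alpha+\gamma+\alpha')^2\le(\alpha+\gamma)^2+(\gamma+\alpha')^2-\gamma^2+\alpha^2+\alpha'^2$ and $\tilde u_k=p_k\tilde y_{k-1}-d_k\tilde y_{k-2}$. This yields
\begin{equation}\label{eq:IJ}
-2Q\ge\sum_{k=1}^N\big[I_k\gamma_k^2+J_k\alpha_k^2-Z_k(\alpha_k+\gamma_k)^2\big]+\sum_{k=1}^{N-1}K_k(\gamma_k+\alpha_{k+1})^2,
\end{equation}
where
\begin{align*}
I_k&:=S_k(\tilde u_k-p_{k+1}\tilde y_k)+G_k,&J_k&:=\tilde u_ks_k-d_{k+1}\tilde y_{k-1}s_{k+1},\\
Z_k&:=G_k-\tilde y_kS_{k-1},&K_k&:=\tilde u_{k+1}S_k-G_k.
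\end{align*}
It suffices to prove that $K_k\ge0$ and $I_k,J_k\ge\max(0,2Z_k)$.
For $k=1$ and $k=N$ this is clear, since $G_k=d_{k+1}=0$ and $\tilde u_k\ge\tilde y_k>0$.

\emph{Interior indices.}
Fix $2\le k\le N-1$ and put
\[
\vartheta:=\tilde y_k/\tilde y_{k-1},\qquad S:=S_{k-1}/s_k,\qquad w:=ds_{k+1}/s_k.
\]
By \eqref{eq:hratio} and the hypothesis,
\[
0\le w\le\omega\le0.3\lambda^2,\qquad d=\lambda\omega\le0.3\lambda^3,\qquad S\ge0.7\lambda.
\]
By \eqref{eq:t}, $x:=P_N^2/P_k\le P_kt_{k+1}^2\le t_k^3$. Hence
\[
1\ge\vartheta=t_k\frac{1-x}{1-t_kx}\ge t_k\frac{1-t_k^3}{1-t_k^4}\ge\frac34\lambda>d.
\]
Also by \eqref{eq:t}, the decrements $\delta_j:=P_{j-1}-P_j$ satisfy $\delta_{j+1}\ge\lambda\delta_j$. Therefore
\[
\tilde u_k-\tilde u_{k+1}\ge\lambda\delta_k,\qquad\tilde u_k=c\tilde y_{k-1}-d_k\delta_{k-1}\ge c\tilde y_{k-1}-\omega\delta_k,\qquad\delta_k=(1-\vartheta)\tilde y_{k-1}.
\]
Note that $I_k=S_k(\tilde u_k-\tilde u_{k+1})+d\tilde y_{k-1}s_{k+1}$.
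Dividing the four coefficients by $\tilde y_{k-1}s_k$ and dropping the index, we get
\begin{align*}
I&\ge(S+1)\lambda(1-\vartheta)+w\ge0,&J&\ge\lambda-d+\omega\vartheta-w\ge0,\\
Z&=d+w-(\vartheta-d)S,&K&=(p\vartheta-2d)(S+1)-w.
\end{align*}
Since $p\vartheta-2d\ge\lambda(3\lambda-5\omega)/4\ge0.375\lambda^2\ge w$, we have $K\ge0$. Finally,
\begin{align*}
I-2Z&\ge\lambda\big[(1+0.7\lambda)(1-\vartheta)+1.4\vartheta\big]-w-3.4d\ge1.4\lambda^2-1.32\lambda^2>0,\\
J-2Z&\ge\lambda+1.05\lambda^2-3w-3.65d\ge\lambda+0.15\lambda^2-1.095\lambda^3>0.
\end{align*}
So every summand in \eqref{eq:IJ} is nonnegative.
\end{proof}

\end{document}
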